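# An Exact Convergence Threshold for Newton's Method under Center-Lipschitz and Stepwise Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Refinements of the Kantorovich theorem use a bound $s$ on the first Newton step, a center-Lipschitz constant $M_0$, and a Lipschitz constant $M\ge M_0$ on a restricted domain. We require the Taylor estimate with constant $M$ only between consecutive iterates, and determine the exact convergence threshold $H(M/M_0)$ for these hypotheses on the ball of radius $1/M_0$. Newton's method converges quadratically in every Banach space if $M_0s<H(M/M_0)$, and it fails for some smooth finite-dimensional operator if $M_0s>H(M/M_0)$. The threshold is given by a scalar recurrence. It exceeds the Argyros–Hilout bound whenever $M>M_0$ and, unlike that bound, it does not tend to zero as $M/M_0\to\infty$. For real functions satisfying the full Lipschitz condition we obtain a closed-form criterion, which is also necessary when $M\le 12M_0$. In particular, on the real line $M_0$ can replace $M$ in the Kantorovich condition exactly when $M/M_0<3+\sqrt{10}$.

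**Keywords:** Newton's method; Banach space; semi-local convergence; center-Lipschitz condition; optimal criterion

**MSC:** 49M15; 47J25; 65H10; 65J15

## 1. Introduction

Let $\mathcal U,\mathcal V$ be Banach spaces, $D\subseteq\mathcal U$ an open set, and $\mathcal L:D\to\mathcal V$ a Fréchet differentiable operator. Newton's method (NM) for the equation $\mathcal L(x)=0$ is

$$x_0\in D,\qquad x_{n+1}=x_n-\mathcal L'(x_n)^{-1}\mathcal L(x_n).$$

We write $B(x,r)$ and $B[x,r]$ for open and closed balls. Fix $s>0$, $0<M_0\le M$ and $0<R\le1$, and put $\lambda=M/M_0$. The usual hypotheses are the following.

**(C1)** $\Gamma=\mathcal L'(x_0)^{-1}$ exists and $\|\Gamma\mathcal L(x_0)\|\le s$.

**(C2)** $D_0=B[x_0,R/M_0]\subset D$, and $\|\Gamma(\mathcal L'(x)-\mathcal L'(x_0))\|\le M_0\|x-x_0\|$ for $x\in D_0$.

**(C3)** $\|\Gamma(\mathcal L'(x)-\mathcal L'(y))\|\le M\|x-y\|$ for $x,y\in D_0$.

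Nothing is lost by assuming $M_0\le M$ here, because (C3) implies the center condition with constant $M$.

Kantorovich's criterion [1] is $2Ms\le1$. It was weakened with the help of $M_0$ by Argyros [2] and by Argyros and Hilout [3,4]. Our starting point is the theorem of Argyros, Regmi, Shakhno and Yarmola [5, Theorem 2], in its most general case. Let $K_0,K>0$ be first-step constants, so that $\|\Gamma\mathcal L'(x_1)-I\|\le K_0s$ and $\|\Gamma\mathcal L(x_1)\|\le Ks^2/2$. Set

$$t_0=0,\quad t_1=s,\quad t_2=s+\frac{Ks^2}{2(1-K_0s)},\quad t_{n+2}=t_{n+1}+\frac{M(t_{n+1}-t_n)^2}{2(1-M_0t_{n+1})}\quad(n\ge1).\tag{1}$$

**Theorem 1** ([5]). *Suppose that $K_0s<1$ and $M_0t_n<1$ for all $n$, and let $t^*=\lim t_n$. If (C1)–(C3) hold with $R=M_0t^*$, then NM converges to a zero of $\mathcal L$ in $D_0$, and $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$.*

The data $s,M_0,M$ alone allow the choice $K_0=K=M_0$. The resulting criterion, found in [3] and in [5, Lemma 3], is

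$$M_0s\le H_0(\lambda):=\frac{4}{4+\sqrt\lambda+\sqrt{\lambda+8}}.\tag{2}$$

Much subsequent work lowers $M$ by imposing (C3) on smaller sets containing the iterates [5–7]. Other work relies on the center condition [8–10]. For instance, Dubin [9] proves convergence for $M_0s\le3-2\sqrt2\approx0.171$ without (C3).

**Example 1.** Let $\mathcal L(x)=x-s-\int_0^xu\cos(\omega u)\,du$ and $x_0=0$. Then (C1)–(C3) hold with $R=M_0=1$ and $M=\sqrt{1+\omega^2}$. For $\omega=6$, criterion (2) requires $s<0.4$, and its range shrinks to zero as $\omega\to\infty$. The results below give convergence for $s\le1/2$ when $\omega=6$, and for $s<0.26$ whatever $\omega$ is.

We carry the restriction of the domain as far as it can go, and replace (C3) by a stepwise condition.

**(C4)** Whenever $x_0,\dots,x_{n+1}$ are defined and lie in $D_0$,
$$\big\|\Gamma\big(\mathcal L(x_{n+1})-\mathcal L(x_n)-\mathcal L'(x_n)(x_{n+1}-x_n)\big)\big\|\le\frac M2\|x_{n+1}-x_n\|^2 .$$

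The left side equals $\|\Gamma\mathcal L(x_{n+1})\|$. Condition (C4) follows from (C3), or from a Lipschitz condition on any convex set containing the iterates. It is the only consequence of (C3) needed for Theorem 1. Conditions confined to the Newton direction are familiar from Deuflhard's work [11].

Our results are as follows.

- Theorems 2 and 3 give the exact threshold $H(\lambda)$ for $M_0s$ under (C1), (C2) and (C4) with $R=1$. It satisfies $H(\lambda)>H_0(\lambda)$ for all $\lambda>1$, and $H(\lambda)/H_0(\lambda)\to\infty$.
- Theorem 4 treats real functions under (C1)–(C3). Its closed-form criterion is sufficient for all $\lambda$ and necessary for $\lambda\le12$.

Theorem 2 applies in particular under (C3). The counterexamples of Theorem 3, however, are only shown to satisfy (C4), so we do not claim that $H$ is optimal under (C3).

Section 2 studies the scalar recurrence, and Section 3 contains the convergence and optimality theorems. Numerical values and conclusions are given in Sections 4 and 5.

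## 2. Majorizations

Sequence (1) bounds $\|x_n-x_0\|$ by the sum of the preceding steps. We instead keep three separate bounds: $r_n$ for this distance, $f_n$ for the residual, and $d_n$ for the step.

For $h>0$ put

$$g(t)=h+\frac{t^2}2,\qquad \phi(t)=t-g(t),\qquad \beta_0=0,\quad\beta_{n+1}=g(\beta_n).$$

The function $\phi$ is strictly increasing on $[0,1]$, and the sequence $\{\beta_n\}$ is strictly increasing. If $h\le1/2$, then $\beta_n\to r^*=1-\sqrt{1-2h}$.

Start from $r_0=0$ and $f_0=h$. *Step $n$* begins by computing

$$d_n=\frac{f_n}{1-g'(r_n)},\qquad p_{n+1}=g(r_n)+g'(r_n)d_n,\qquad e_{n+1}=p_{n+1}+g(p_{n+1})-2\beta_{n+1}.\tag{3}$$

If $p_{n+1}\ge R$, the recurrence stops. Otherwise the step is *completed* in one of two ways.

- **Type I.** If all earlier steps are of type I and $e_{n+1}\le\lambda d_n^2/2$, set $f_{n+1}=e_{n+1}$ and $r_{n+1}=p_{n+1}$.
- **Type II.** Otherwise, set $f_{n+1}=\lambda d_n^2/2$ and $r_{n+1}=\max\{t\in[0,p_{n+1}]:\phi(t)\le f_{n+1}\}$.

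Note that

$$r_{n+1}<p_{n+1}\quad\Longrightarrow\quad\text{step $n$ is of type II and }\ \phi(r_{n+1})=f_{n+1}.\tag{4}$$

Our convergence condition is

**(E)** $\;p_n<R$ for all $n\ge1$, and $d_n\to0$.

The threshold is defined by

$$H(\lambda)=\sup\{h>0:\ \text{(E) holds with }R=1\}.$$

**Lemma 1.** *The following assertions hold as long as the quantities involved are defined.*

*(i) If all steps before step $n$ are of type I, then $r_n\ge\beta_n$, $\ f_n=r_n+g(r_n)-2\beta_n>\phi(r_n)$, and $d_n=r_n+p_{n+1}-2\beta_n$.*

*(ii) In all cases, $f_n>0$, $\ |\phi(r_n)|\le f_n$, $\ r_{n+1}\le p_{n+1}\le r_n+d_n$, and $f_{n+1}\le\lambda d_n^2/2$.*

*(iii) If (E) holds, then $\phi$ has a zero $r^*\le R$, and both $r_n$ and $\beta_n$ tend to $r^*$. In particular, $H(\lambda)\le1/2$.*

**Proof.** (i) The first claim follows by induction from $p_{n+1}\ge g(r_n)$, and the formula for $f_n$ is its definition. Hence
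$$f_n+\phi(r_n)=2(r_n-\beta_n)\ge0,\qquad f_n-\phi(r_n)=2(g(r_n)-\beta_n)>0 .$$
The formula for $d_n$ follows from $d_n=f_n+g'(r_n)d_n$.

(ii) If $|\phi(r_n)|\le f_n$, then $p_{n+1}-r_n=-\phi(r_n)+g'(r_n)d_n\le d_n$. It remains to prove $|\phi(r_{n+1})|\le f_{n+1}$. For type I this was done in (i). For type II, by (4), we need only bound $-\phi(r_{n+1})$ when $r_{n+1}=p_{n+1}$. In that case
$$-\phi(r_{n+1})\le g(r_n+d_n)-p_{n+1}=d_n^2/2\le f_{n+1}.$$

(iii) By (ii), $\phi(r_n)\to0$. Since $\phi$ is continuous and strictly increasing on $[0,R]$, the claims follow. □

For $R=1$ and $h\le1/2$, step $0$ is of type I, and direct computation gives

$$r_1=d_0=h,\qquad d_1=\frac{h^2}{2(1-h)}\le\frac h2,\qquad r_2=p_2=h+d_1,\qquad\phi(r_2)=-\frac{d_1^2}2.\tag{5}$$

The next lemma allows (E) to be verified by a finite computation.

**Lemma 2.** *Let $R=1$ and $h\le1/2$. Suppose that $m$ is the first index $n\ge1$ at which one of the inequalities*

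$$p_n<1,\qquad r_n>r_{n-1},\qquad d_n<d_{n-1}\tag{6}$$

*fails. If $p_m<1$ and $r_m\le r_{m-1}$, then (E) holds.*

**Proof.** By (5), $m\ge2$. The inequalities $p_n<1$, $r_n\le r_{n-1}$ and $d_{n-1}<d_{n-2}$ hold for $n=m$. We show that they pass from $n$ to $n+1$.

First, $f_n<f_{n-1}$. This is clear if step $n-2$ is of type II. Otherwise Lemma 1(i) applies at index $n-1$. It gives $f_n\le e_n<f_{n-1}$ if $r_n=p_n$, and $f_n=\phi(r_n)\le\phi(r_{n-1})<f_{n-1}$ if $r_n<p_n$.

Consequently $d_n<d_{n-1}$ and $p_{n+1}\le p_n$. If $r_n=p_n$, then $r_{n+1}\le r_n$ at once. If $r_n<p_n$, the same follows from $\phi(r_{n+1})\le f_{n+1}<f_n=\phi(r_n)$. The induction is complete.

If some step is of type II, then eventually $d_{n+1}/d_n=\lambda d_n/(2(1-r_{n+1}))$. These ratios are nonincreasing and less than $1$, so $d_n\to0$.

Suppose that all steps are of type I, and let $r=\lim r_n\ge r^*$. By Lemma 1(i),
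$$(1-r_n)(r_{n+1}-r_n)=2r_n(r_n-\beta_n)-\phi(r_n).$$
Thus the convex quadratic $Q(t)=2t(t-r^*)-\phi(t)$ satisfies $Q(r)=0$ and $Q(r_m)<0$, where $r\le r_m$. Hence $r$ is its smaller zero. Since $Q(r^*)=0$, we get $r=r^*$, and $d_n=r_n+r_{n+1}-2\beta_n\to0$. □

We now compare the recurrence with (1).

**Lemma 3.** *Let $K_0=K=M_0$, $h=M_0s$ and $\tau_n=M_0t_n$.*

*(i) We have $\tau_n<1$ for all $n$ if and only if $h\le H_0(\lambda)$.*

*(ii) In that case (E) holds with $R=\lim\tau_n$, and $d_n\le\tau_{n+1}-\tau_n$.*

*(iii) $H(1)=H_0(1)=1/2$, and $H(\lambda)>H_0(\lambda)$ for every $\lambda>1$.*

**Proof.** (i) We may assume $h<1$. The numbers $u_n=(\tau_{n+1}-\tau_n)/(1-\tau_n)$ satisfy
$$u_1=\frac{h^2}{2(1-h)^2},\qquad u_{n+1}=\frac{\lambda u_n^2}{2(1-u_n)^2}\quad(n\ge1).$$
They all stay below $1$ exactly when $u_1$ does not exceed the root in $(0,1)$ of $\lambda u=2(1-u)^2$. Solving for $h$ gives (2).

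(ii) We have $r_1=\tau_1$ and $d_1=\tau_2-\tau_1$. As long as the $\tau_n$ stay below $1$, Lemma 1(ii) shows by induction that $d_n\le\tau_{n+1}-\tau_n$, and that $\tau_n-p_n$ is nonnegative and nondecreasing.

(iii) The case $\lambda=1$ follows from (ii) and Lemma 1(iii). Let $\lambda>1$ and $R=1$. By (5),
$$p_3=r_2+\frac{d_1^2}2+r_2d_2,\qquad \tau_3=r_2+\frac{\lambda d_1^2}2+r_2(\tau_3-\tau_2).$$
Therefore $\tau_n-p_n\ge(\lambda-1)d_1^2/2$ for $n\ge3$, as long as the comparison in (ii) applies.

At $h=H_0(\lambda)<1/2$, put $\eta=(\lambda-1)d_1^2/4$ and choose $k\ge3$ with $\tau_{k+1}-\tau_k<\eta/(4\lambda)$. The numbers $\tau_1,\dots,\tau_{k+1}$ depend continuously on $h$. So for slightly larger $h$ the recurrence reaches index $k$ with $r_k\le1-\eta$ and $d_k\le\eta/(4\lambda)$. Induction then gives, for $n\ge k$,
$$p_{n+1}\le r_k+2d_k\le1-\frac\eta2,\qquad d_{n+1}\le\frac{\lambda d_n^2}{\eta}\le \frac{d_n}2 .$$
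Thus (E) holds for some $h>H_0(\lambda)$. □

## 3. Semi-Local Convergence

In the proofs we replace $\mathcal L$ by $F(x)=M_0\Gamma\mathcal L(x_0+x/M_0)$ and put $G(x)=x-F(x)$. NM is invariant under this change. With $h\ge M_0s$, the hypotheses (C1), (C2) and (C4) give $x_0=0$ and

$$\|G(0)\|\le h,\qquad\|G'(x)\|\le g'(\|x\|)\ \text{ on }B[0,R],\qquad\|F(x_{n+1})\|\le\frac\lambda2\|x_{n+1}-x_n\|^2.\tag{7}$$

**Theorem 2.** *Suppose that (C1), (C2) and (C4) hold, and that (E) holds for some $h\ge M_0s$. Then NM is well defined, remains in $B(x_0,R/M_0)$, and converges to the only zero $x^*$ of $\mathcal L$ in $D_0$. Moreover, $M_0\|x^*-x_0\|\le1-\sqrt{1-2h}$ and*
$$M_0\|x_n-x_0\|\le r_n,\qquad M_0\|x_{n+1}-x_n\|\le d_n,\qquad M_0\|x^*-x_n\|\le\sum_{k\ge n}d_k .$$
*If $h<1/2$, the convergence is quadratic.*

**Proof.** Let $x,z\in B[0,R]$. The mean value inequality gives

$$\|z\|\le b,\quad \|x-z\|\le a\quad\Longrightarrow\quad\|G(x)-G(z)\|\le g(b+a)-g(b).\tag{8}$$

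In particular,

$$\|G(x)\|\le g(\|x\|),\qquad\phi(\|x\|)\le\|F(x)\|.\tag{9}$$

As in Kantorovich's treatment of the modified Newton method [1], put $z_0=0$ and $z_{n+1}=G(z_n)$. By (8), $\|z_n\|\le\beta_n$ and $\|z_{n+1}-z_n\|\le\beta_{n+1}-\beta_n$. Hence $z_n$ converges to a zero $x^*$ of $F$ with $\|x^*\|\le r^*$.

We prove by induction that $\|x_n\|\le r_n$ and $\|F(x_n)\|\le f_n$, and also that $\|x_n-z_n\|\le r_n-\beta_n$ if all steps before step $n$ are of type I. This is true for $n=0$.

Assume it for $n$. Since $\|G'(x_n)\|\le g'(r_n)<1$, the iterate $x_{n+1}$ exists and $\|x_{n+1}-x_n\|\le d_n$. The identity

$$x_{n+1}=G(x_n)+G'(x_n)(x_{n+1}-x_n)\tag{10}$$

and (9) give $\|x_{n+1}\|\le p_{n+1}<R$.

If step $n$ is of type II, then $\|F(x_{n+1})\|\le f_{n+1}$ by (7), and so $\|x_{n+1}\|\le r_{n+1}$ by (9).

If step $n$ is of type I, then (8) and (10) give
$$\|x_{n+1}-z_{n+1}\|\le g(r_n)-g(\beta_n)+g'(r_n)d_n=r_{n+1}-\beta_{n+1}.$$
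Using (8) once more,
$$\begin{aligned}\|F(x_{n+1})\|&\le\|x_{n+1}-z_{n+1}\|+\|z_{n+1}-z_{n+2}\|+\|G(z_{n+1})-G(x_{n+1})\|\\&\le(r_{n+1}-\beta_{n+1})+(\beta_{n+2}-\beta_{n+1})+(g(r_{n+1})-\beta_{n+2})=f_{n+1}.\end{aligned}$$
The induction is complete.

Now let $\{w_n\}\subset B[0,R]$ be any sequence with $F(w_n)\to0$. By (9), $\limsup\|w_n\|\le r^*$. Induction on $k$, using (8), gives $\limsup_n\|w_n-z_k\|\le r^*-\beta_k$ for every $k$. Hence $w_n\to x^*$. Taking $w_n=x_n$ proves convergence, and taking a constant sequence proves uniqueness.

If $h<1/2$, then $\sup r_n<1$ by Lemma 1(iii). The estimate
$$\|x_{n+2}-x_{n+1}\|\le\frac{\lambda\|x_{n+1}-x_n\|^2}{2(1-r_{n+1})}$$
then shows that the convergence is quadratic. □

**Remark 1.** By Lemma 3, Theorem 2 contains Theorem 1 when $K_0=K=M_0$. Other first-step constants are covered by starting at $x_2$. Indeed, Lemma 1 and the convergence proof above use only (7), $g''=1$ and $g'(R)\le1$. With $\tau_n=M_0t_n$, they therefore apply to $F(x_2+\cdot)$ with
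$$g(t)=\tfrac\lambda2(\tau_2-\tau_1)^2+\tau_2t+\tfrac12t^2,\qquad R=M_0t^*-\tau_2 .$$
The induction of Lemma 3(ii) gives $p_n\le\tau_{n+2}-\tau_2$ and $d_n\le\tau_{n+3}-\tau_{n+2}$. So the hypotheses of Theorem 1 imply (E) for the restarted recurrence.

We next show that $H$ cannot be increased.

**Theorem 3.** *Let $R=1$ and $\lambda=M/M_0\ge1$.*

*(i) If $M_0s<H(\lambda)$, then NM converges quadratically for every operator satisfying (C1), (C2) and (C4).*

*(ii) If $M_0s>H(\lambda)$, there is a $C^\infty$ operator on an open subset of some $(\mathbb R^q,\|\cdot\|_\infty)$ that satisfies (C1), (C2) and (C4), and for which NM is undefined at some step or does not converge.*

**Proof.** Part (i) follows from Theorem 2. Here the order is two because $M_0s<1/2$, so that $\|x^*\|<1$ by (9) applied with $h=M_0s$.

For (ii), if $M_0s>1/2$, take $F(x)=x-M_0s-x^2/2$, which has no real zero. Otherwise choose $h>H(\lambda)$ and $\theta\in(1,2)$ with $\theta h\le M_0s$. We construct an operator whose Newton iterates follow the recurrence for $h$, magnified by $\theta$. Then $\mathcal L(x)=F(M_0x)$ is the required example.

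*Part 1. The scalar data.* Condition (E) fails for $h$. By Lemma 2, either (6) first fails because $p_m\ge1$, or it first fails with $r_m>r_{m-1}$ and $d_m\ge d_{m-1}$, or it never fails and $\lim d_n>0$. In the last case $d_{n-1}-d_n\to0$. Hence there is $m\ge2$ such that (6) holds for $n<m$ and, with $d=d_{m-1}$, one of the following occurs.

- *Exit case:* $p_m\ge1$. We then put $r_m=p_m$ and $\varepsilon=0$.
- *Cycle case:* $p_m<1$, $r_m>r_{m-1}$, and $\varepsilon:=\max\{0,d-d_m\}\le(\theta-1)d^2/2$.

In both cases $r_0<\dots<r_m$ and $d_0>\dots>d_{m-1}$. In the cycle case,

$$f_m+\varepsilon\ge(1-r_m)d.\tag{11}$$

Call an index $n\le m$ *exceptional* if $r_n<p_n$. By (5), such an index is at least $3$. If $n<m$ is exceptional and step $n$ is completed, then (4) gives $\phi(r_{n+1})\le f_{n+1}<f_n=\phi(r_n)$, a contradiction. So only $n=m-1$ can be exceptional in the exit case, and only $n=m$ in the cycle case. For an exceptional $n$,

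$$d_{n-1}-f_n\le(r_n+d_{n-1})d_{n-1}.\tag{12}$$

This follows from $1\le p_m\le r_n+d_{n-1}$ in the exit case, and from (11) in the cycle case.

For $0\le i<m$ define
$$b_i=\frac{r_i+r_{i+1}-d_i}2,\qquad c_i=g(r_i)+g(r_{i+1})-2g(b_i),\qquad\kappa_i=r_i+\frac{c_i}{d_i}.$$
The $b_i$ increase, $b_0=0$, $b_1=h$, and $r_i-d_i/2\le b_i\le r_i$. The quotient $c_i/d_i$ is a weighted mean of $(r_i+b_i)/2$ and $(r_{i+1}+b_i)/2$. Hence the $\kappa_i$ increase. Using also $d_i\le h/2$ for $i\ge1$, we obtain

$$c_i\ge r_id_i-\frac{d_i^2}4\quad(i\ge0),\qquad\kappa_i\ge r_i+h\ge r_{i+1}+d_i\quad(i\ge1).\tag{13}$$

We claim that every completed step $i<m$ satisfies

$$d_i^2/2\le f_{i+1}\le\kappa_id_i.\tag{14}$$

The upper bound is proved by induction, in three cases.

- If $i+1$ is exceptional, then $f_{i+1}=\phi(r_{i+1})\le p_{i+1}-g(r_i)=r_id_i$.
- If $i+1$ is not exceptional and all earlier steps are of type I, then $b_i=\beta_i$ by Lemma 1(i). Hence $f_{i+1}\le e_{i+1}=\kappa_id_i$.
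- If step $i-1$ is of type II, then $\lambda d_i/2<\lambda d_{i-1}/2\le\kappa_{i-1}\le\kappa_i$.

The lower bound is clear for type II. For type I it follows from $f_{i+1}=\kappa_id_i$, (13) and $\kappa_0=d_0/2$.

In the cycle case we also have

$$r_m+\varepsilon/d<1.\tag{15}$$

Indeed, if $\varepsilon>0$, then $d_m<d$, and so $1-r_m=f_m/d_m\ge d/2>\varepsilon/d$.

*Part 2. The orbit.* In the exit case let $\mathcal J=\{0,\dots,m-1\}$. In the cycle case let $\mathcal J=\{0,\dots,m+1\}$ and put
$$r_{m+1}=r_m,\qquad b_m=r_m-\frac d2,\qquad c_m=2g(r_m)-2g(b_m)=r_md-\frac{d^2}4 .$$
Then $b_m\ge b_{m-1}$ and $c_m\ge c_{m-1}$.

We choose points $v_0,\dots,v_m$, and also $v_{m+1}$ in the cycle case, in a metric tree. Take a half-line, attach to it at height $b_i$ an edge of length $r_i-b_i$, and let $v_i$ be the end of this edge. The last point is placed on the half-line itself, at height $r_m$. Fréchet's map $v\mapsto(\operatorname{dist}(v,v_l)-\operatorname{dist}(v_0,v_l))_l$ embeds these points isometrically in $(\mathbb R^q,\|\cdot\|_\infty)$. We get distinct points with

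$$v_0=0,\qquad\|v_i\|=r_i,\qquad\|v_i-v_j\|=r_i+r_j-2b_i\quad(i<j).$$

In particular, $\|v_{i+1}-v_i\|=d_i$ for $i<m$. In the cycle case, $v_{m-1},v_m,v_{m+1}$ are at mutual distance $d$, and we put $v_{m+2}=v_m$.

To each $i\in\mathcal J$ we assign two balls:

| | residual ball | step ball |
|---|---|---|
| $i<m$ | $B[v_i,f_i]$ | $B[v_{i+1},r_id_i]$ |
| $i\ge m$ | $B[v_i,f_m+\varepsilon]$ | $B[v_{i+1},r_md+\varepsilon]$ |

Put $c_{ii}=0$, and $c_{ij}=c_{ji}=g(r_i)+g(r_j)-2g(b_i)>0$ for $i<j$.

*Claim. If $B[v,a]$ is assigned to $i$ and $B[v',a']$ is assigned to $j$, then*

$$\|v-v'\|\le a+a'+c_{ij}.\tag{16}$$

For $i=j$ this follows from $f_i+r_id_i=d_i$ and from (11).

Let $i<j$ and $i\le m-2$. We have $\|v'\|\le g(r_j)+a'$. For a residual ball this is Lemma 1(ii). For a step ball it follows from $r_{j+1}\le p_{j+1}$ if $j<m$, and from $r_m\le p_m\le g(r_m)+r_md$ if $j\ge m$.

Write $v=v_k$ with $k\in\{i,i+1\}$. Either $v'=v$, or $v'$ has a larger index and $\|v-v'\|=d_k-r_{k+1}+\|v'\|$. Since $c_{ij}=c_i+g(r_j)-g(r_{i+1})$, it suffices to prove

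$$d_k-r_{k+1}+g(r_{i+1})\le a+c_i.\tag{17}$$

For $k=i$, inequality (17) reads $r_id_i-\phi(r_{i+1})\le c_i$. If $i+1$ is not exceptional, the left side equals $g(r_{i+1})-g(r_i)$, which is at most $c_i$ because $b_i\le r_i$. If $i+1$ is exceptional, the left side equals $r_id_i-\lambda d_i^2/2$, and (13) applies.

For $k=i+1$, the right side of (17) is $\kappa_id_i$. If $k+1$ is not exceptional, the left side equals $f_k$, and (14) applies. If $k+1$ is exceptional, then $i\ge1$. By (4), (12), $d_k\le r_k$ and (13), the left side equals
$$d_k-f_{k+1}-\big(g(r_{k+1})-g(r_k)\big)\le(r_{k+1}+d_k)d_k-r_k(r_{k+1}-r_k)\le(r_k+d_k)d_k\le\kappa_id_i .$$

It remains to consider $m-1\le i<j$, which occurs only in the cycle case. Here $\|v-v'\|\le d$ and $c_{ij}=c_i$. If $B[v,a]$ is a residual ball, then $a+c_i\ge d-d^2/4$ by (11) and (13), while $a'\ge d^2/2$. If it is a step ball, then (13) and (14) give
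$$a+c_i\ge\kappa_{m-1}d\ge\max\{r_md,f_m\},$$
so that $a+c_i+a'\ge r_md+f_m+\varepsilon\ge d$. The claim is proved.

*Part 3. A Lipschitz map.* Put $\xi_i=\theta v_i$ and take $0<\eta\le(\theta-1)d/2$. Let $\delta(x,y)$ be the infimum, over polygonal paths from $x$ to $y$, of the arc-length integral of $(\|\cdot\|-\eta)_+$.

For $i<j$, a path from $\xi_i$ to $\xi_j$ has non-overlapping initial and final pieces of lengths $\theta(r_i-b_i)$ and $\theta(r_j-b_i)$. The norm changes at most at unit speed along them. Therefore, for $\eta$ small enough,

$$\delta(\xi_i,\xi_j)\ge\theta^2c_{ij}-\eta\|\xi_i-\xi_j\|\ge\theta c_{ij}\qquad(i,j\in\mathcal J).\tag{18}$$

Following McShane [12], define $G_1:\mathbb R^q\to\mathbb R^q$ coordinatewise by
$$G_1^\nu(x)=\min\{\theta v^\nu+\theta a+\delta(\xi_i,x)\},$$
where the minimum is over $i\in\mathcal J$ and both balls $B[v,a]$ assigned to $i$. Then $\|G_1(x)-G_1(y)\|\le\delta(x,y)$. So $G_1$ is locally Lipschitz, and $\|G_1'(x)\|\le(\|x\|-\eta)_+$ almost everywhere.

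By (16) and (18), the point $y_j=G_1(\xi_j)$ satisfies $\|y_j-\theta v'\|\le\theta a'$ for both balls $B[v',a']$ assigned to $j$. In particular, $G_1$ equals $\xi_1$ near $0$. The residual balls, Lemma 1(ii) and the bound on $\varepsilon$ give

$$\|\xi_j-y_j\|\le\frac\lambda2\|\xi_j-\xi_{j-1}\|^2\qquad(j\in\mathcal J,\ j\ge1).\tag{19}$$

For the same $j$, the step balls provide matrices $A_j$ of rank at most one with
$$A_j(\xi_{j+1}-\xi_j)=\xi_{j+1}-y_j,$$
where $\|A_j\|\le r_j$ for $j<m$ and $\|A_j\|\le r_m+\varepsilon/d$ for $j\ge m$. By (15), $\|A_j\|<1$. Since $r_j\ge d$, we also have $\|A_j\|\le\|\xi_j\|-\eta$.

*Part 4. Smoothing.* For small $\sigma>0$ let $\chi(t)=\min\{1,\sigma\log_+(\sigma/t)\}$. This function equals $1$ near $0$, vanishes for $t\ge\sigma$, and satisfies $|t\chi'(t)|\le\sigma$. On each of the disjoint balls $B(\xi_j,\sigma)$, $j\in\mathcal J\setminus\{0\}$, replace $G_1$ by
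$$G_1(x)+\chi(\|x-\xi_j\|)\big(y_j+A_j(x-\xi_j)-G_1(x)\big),$$
and call the resulting map $G_2$.

The last bracket has norm at most $C\|x-\xi_j\|$, with $C$ independent of $\sigma$. Hence $\|G_2'(x)\|\le\|x\|-\eta+(C+2)\sigma$ almost everywhere on these balls. For small $\sigma$, it follows that $\|G_2'(x)\|\le(\|x\|-\eta/2)_+$ almost everywhere in $\mathbb R^q$. Moreover, $G_2$ is affine near each $\xi_j$, $j\in\mathcal J$.

Convolve $G_2$ with an even mollifier of sufficiently small support. This gives a $C^\infty$ map $G$ with $\|G'(x)\|\le\|x\|$ everywhere, $G(\xi_j)=y_j$ and $G'(\xi_j)=A_j$, where $A_0=0$.

For $F=I-G$ we have $\|F(0)\|=\theta h\le M_0s$, and the Newton step from $\xi_j$ ends at $\xi_{j+1}$ for every $j\in\mathcal J$. Condition (C4) follows from (19). In the cycle case take $D=\mathbb R^q$; the iterates eventually alternate between $\xi_m$ and $\xi_{m+1}$. In the exit case take $D=B(0,\theta p_m)\supset B[0,1]$; then $\xi_m\notin D$. □

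**Remark 2.** If (6) first fails in the way described in Lemma 2, then $h\le H(\lambda)$. If it first fails in any other way, the construction above works for every $\theta\in(1,2)$, and so $h\ge H(\lambda)$. Theorem 3 also shows that $H$ is nonincreasing, since (C4) becomes weaker as $M$ grows.

On the real line, the full Lipschitz condition leads to a closed formula. Put
$$\Lambda=\frac18\Big(\lambda+2-\frac1\lambda\Big),\qquad H_1(\lambda)=\frac1{1+\sqrt\Lambda}.$$

**Theorem 4.** *Let $\mathcal U=\mathcal V=\mathbb R$ and $R=1$. If (C1)–(C3) hold and*

$$M_0s\le\tfrac12,\qquad M_0s<H_1(\lambda),\tag{20}$$

*then NM converges to the only zero of $\mathcal L$ in $D_0$. If $\lambda\le12$ and (20) fails, then NM fails to converge for some function satisfying (C1)–(C3). In particular, $2M_0s\le1$ guarantees convergence for all such functions if and only if $\lambda<3+\sqrt{10}$.*

**Proof.** Replacing $F(x)$ by $-F(-x)$ if necessary, we may assume that $F(0)=-h$ with $0<h\le M_0s$. Then $x_1=h$, the function $F$ is strictly increasing on $[-1,1]$, and
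$$\phi(x)\le F(x)\le x+x^2/2-h\qquad(0\le x\le1).$$
So $F$ has a unique zero $x^*$ in $[-1,1]$, and $x^*>0$. If $x^*=1$, then $h=1/2$, $F=\phi$ on $[0,1]$, and $x_n=1-2^{-n}$. Assume from now on that $x^*<1$.

Let $N(x)=x-F(x)/F'(x)$. In the spirit of Coppel's theorem on interval maps [13], we exclude *crossing pairs*, that is, points $0\le a<b<1$ with $N(a)\ge b$ and $N(b)\le a$. Such a pair satisfies $a<x^*<b$ and
$$F(b)-F(a)\ge(b-a)\big(F'(a)+F'(b)\big).$$
Put $u=F'(a)-(1-a)\ge0$ and $v=F'(b)-(1-b)\ge0$. By (C3), on $[a,b]$ we have
$$F'(x)\le1-x+u+v+T(x),\qquad T(x)=\min\{(\lambda+1)(x-a),(\lambda-1)(b-x)\}.$$
Since $\int_a^bT=(\lambda-1/\lambda)(b-a)^2/4$, comparison of the two estimates yields

$$1-a\le2\Lambda(b-a).\tag{21}$$

On the other hand, (20) gives $2\Lambda d_1<1-h$, where $d_1=h^2/(2(1-h))$.

*Case $h\le x^*$.* Let $J=[h,(1+x^*)/2]$. For $a\in[h,x^*]$,
$$\frac{N(a)-a}{1-a}\le\frac{-\phi(a)}{(1-a)^2}=\frac12-\frac{1-2h}{2(1-a)^2}\le\frac{d_1}{1-h}.$$
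The last number is at most $1/2$ and less than $1/(2\Lambda)$. Hence $N\le\max J$ on $J$, and by (21) there is no crossing pair in $J$.

Suppose that $x_1,\dots,x_n\in J$ and $x_{n+1}<h$. Then $x_n>x^*\ge x_1$. If $k\ge1$ is the first index with $x_{k+1}\ge x_n$, then $(x_k,x_n)$ is a crossing pair in $J$. So the iterates stay in $J$.

*Case $h>x^*$.* Let $J=[h-d_1,h]$. For $b\in[x^*,h]$,
$$N(b)\ge b+\frac{h-b}{1-b}-\frac{b^2}{2(1-b)}\ge h-d_1 .$$
Hence $N\ge\min J$ on $J$. Again (21) excludes crossing pairs in $J$. The argument of the first case, with inequalities reversed, shows that the iterates stay in $J$.

In both cases the set $\Omega\subset J$ of limit points of $\{x_n\}$ is compact, and $N(\Omega)=\Omega$. Choose $a,b\in\Omega$ with $N(a)=\max\Omega$ and $N(b)=\min\Omega$. Then $a\le x^*\le b$. If $a<b$, they form a crossing pair. Hence $a=b=x^*$ and $\Omega=\{x^*\}$.

For the converse, the case $M_0s>1/2$ is settled by the quadratic used in Theorem 3. Let $H_1(\lambda)\le M_0s\le1/2$, so that $3+\sqrt{10}\le\lambda\le12$. Put
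$$a=H_1(\lambda),\qquad b=a+\frac{a^2}{2(1-a)} .$$
Then equality holds in (21). Extend $T$ by zero outside $[a,b]$, and define $F$ by $F(0)=-a$ and $F'(x)=1-x+T(x)$. This derivative is $\lambda$-Lipschitz. Also
$$F(a)=-(b-a)F'(a),\qquad F(b)=(b-a)F'(b),$$
so the iterates are $0,a,b,a,b,\dots$

Condition (C2) holds if $T(x)\le2x$ at the vertex of $T$, that is, if $(b-a)(\lambda-1)^2\le4\lambda a$. Put $\mu=(\lambda-1)^2/\lambda$. Since $(b-a)/a=1/(2\sqrt\Lambda)$, the condition becomes $\mu^2\le8(\mu+4-2/\lambda)$. It holds because $\lambda\ge2$ and $0\le\mu\le121/12<4+\sqrt{40}$.

Finally, $H_1(\lambda)>1/2$ exactly when $\lambda<3+\sqrt{10}$. The example for $\lambda=3+\sqrt{10}$ also serves for every larger $\lambda$. □

## 4. Numerical Experiments

**Example 2.** Table 1 shows three runs of the recurrence with $R=1$. By Remark 2, the first two give $0.475\le H(2)\le0.476$.

In the third run all the listed steps are of type I for every $\lambda\ge100$, and $r_6<r_5$. Since $H$ is nonincreasing, $H(\lambda)\ge0.26$ for all $\lambda\ge1$. As $H_0(\lambda)<2/\sqrt\lambda$, it follows that
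$$H(\lambda)/H_0(\lambda)>0.13\sqrt\lambda .$$

**Table 1.** The recurrence up to the first failure of (6).

| $(\lambda,h)$ | | $n=1$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $(2,\,0.475)$ | $r_n$ | 0.4750 | 0.6899 | 0.8157 | 0.8549 | **0.8264** | |
| | $d_n$ | 0.2149 | 0.1489 | 0.1203 | 0.0997 | 0.0572 | |
| $(2,\,0.476)$ | $r_n$ | 0.4760 | 0.6922 | 0.8207 | 0.8778 | | |
| | $d_n$ | 0.2162 | 0.1519 | 0.1286 | **0.1354** | | |
| $(\ge100,\,0.26)$ | $r_n$ | 0.2600 | 0.3057 | 0.3176 | 0.3206 | 0.3208 | **0.3203** |
| | $d_n$ | 0.0457 | 0.0357 | 0.0319 | 0.0295 | 0.0276 | 0.0257 |

The intervals in Table 2 are obtained in the same way, each endpoint in at most seven steps. For moderate $\lambda$ the gain over (2) is about two to three percent, and Theorem 3 shows that (C4) allows no more. The gain is much larger for large $\lambda$, and on the real line.

**Table 2.** Bounds on $M_0s$.

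| $\lambda$ | Kantorovich | $H_0(\lambda)$ | $H(\lambda)$ | Real line, (20) |
|---|---|---|---|---|
| 2 | 0.250 | 0.4664 | $[0.475,\,0.476]$ | 0.5 (exact) |
| 5 | 0.100 | 0.4064 | $[0.417,\,0.418]$ | 0.5 (exact) |
| 10 | 0.050 | 0.3507 | $[0.359,\,0.360]$ | 0.4505 (exact) |
| 20 | 0.025 | 0.2906 | $[0.296,\,0.297]$ | 0.3764 |
| 100 | 0.005 | 0.1640 | $\ge0.26$ | 0.2188 |

**Example 3.** On $C[0,1]$ consider the Hammerstein operator
$$\mathcal L(x)(t)=x(t)-y(t)-\int_0^1k(t,u)\,\psi(x(u))\,du,\qquad\psi(z)=\int_0^zv\cos(\omega v)\,dv,$$
where $k$ is continuous and $\max_t\int_0^1|k(t,u)|\,du\le1$. For $x_0=0$, conditions (C1)–(C3) hold with $s=\|y\|$, $R=M_0=1$ and $M=\sqrt{1+\omega^2}$.

By Theorem 3(i), NM converges quadratically whenever $\|y\|<0.26$, for every $\omega$. For $\omega=100$, criterion (2) with these constants requires $\|y\|<0.164$. The claims in Example 1 follow in the same way, together with Theorem 4 and $\sqrt{37}<3+\sqrt{10}$.

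## 5. Conclusions

Bounding the distance, the residual and the step separately gives a criterion that is strictly weaker than (2) whenever $M>M_0$. It needs a weaker hypothesis than Theorem 1, and its error bounds are at least as tight. Under (C1), (C2) and (C4) with $R=1$, no criterion in terms of $s$, $M_0$ and $M$ can improve on it, except possibly at the single value $M_0s=H(\lambda)$.

Under the full Lipschitz condition (C3), the exact criterion has been found on the real line for $\lambda\le12$. In general Banach spaces, the best threshold under (C3) is at least $H(\lambda)$ and, for $\lambda\le12$, at most $\min\{1/2,H_1(\lambda)\}$. Its exact value is not determined here.
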